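# A QUANTITATIVE FARKAS THEOREM FOR EXPONENTIALS AND ITS APPLICATIONS TO CONTROLLABILITY WITH NONNEGATIVE CONTROLS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $\Lambda$ be a finite or countable family of complex numbers, symmetric about the real axis. We determine, up to an absolute constant factor, the length of the shortest interval carrying a probability measure that annihilates the exponentials $e^{\lambda t}$, $\lambda\in\Lambda$. The answer is a supremum of sums $\sum h(\lambda)$ over one fixed class of subharmonic functions. For an arbitrary $C_0$-semigroup on a real Banach space with one bounded scalar control, this gives a necessary and sufficient spectral condition for null-controllability to survive the constraint $u\ge0$. It also gives the minimal time, up to absolute factors, in terms of the spectrum and the unconstrained time. We obtain the analogous result in discrete time. We also determine, up to an absolute factor, the least degree of a multiple with nonnegative coefficients of a real polynomial without nonnegative roots.

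## 1. INTRODUCTION

Farkas' theorem decides whether a linear system has a nonnegative solution. In control problems with a sign constraint, the system to be decided is

$$\int_0^T e^{\lambda t}\,d\mu(t)=0\quad(\lambda\in\Lambda),\qquad \mu\ge0,\quad\mu\ne0,\tag{1}$$

or its discrete analogue. Here $\Lambda$ is the spectrum of the plant and $T$ is the time available.

Phat [18, Theorem 4.2] used a generalized Farkas theorem to study null-controllability after $N$ steps in Banach spaces, under a closedness assumption. His dual condition treats each horizon separately. It leaves open for which plants some horizon works, and how long that horizon must be.

In finite dimensions the first question was answered by Saperstone and Yorke [20] and Brammer [3], and in discrete time by Evans and Murthy [7]. With one nonnegative control in continuous time, the only additional obstruction is a real eigenvalue. Minimal times between given states in finite dimensions are studied in [15].

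In discrete time the second question goes back to Poincaré [19]. He showed that a real polynomial without positive roots has a nonzero multiple with nonnegative coefficients. Curtiss [4] bounded the least degree from above and Obrechkoff [17] from below, both using only the arguments of the roots. Hong and Riggs [10] proved that no upper bound of that kind improves on Curtiss'. Bergweiler and Eremenko [1] described the limit zero distributions of polynomials with positive coefficients, but their theorem does not prescribe individual zeros or bound the degree. For infinite $\Lambda$ and measures of arbitrary sign, (1) is the subject of the Beurling–Malliavin theory [2].

In this paper we replace the linear certificates of Farkas' theorem by subharmonic ones. For $\Lambda$ without real points, put

$$\tau(\Lambda)=2\pi\sup_h\sum_{\lambda\in\Lambda,\ \operatorname{Im}\lambda>0}h(\lambda),\tag{2}$$

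where $h$ runs over the nonnegative subharmonic functions in the upper half-plane whose integral over every vertical half-line is at most $1$. We prove that the least $T$ for which (1) is solvable lies between $\tau(\Lambda)$ and $C_0\tau(\Lambda)$, with $C_0$ absolute.

Because the constant does not depend on $\Lambda$, the result passes to infinite spectra and becomes an exact solvability criterion. This answers both questions for time-invariant systems with one bounded scalar control in Banach spaces, the second up to absolute factors. In infinite dimensions the absence of real eigenvalues is no longer sufficient.

The proof borrows several ideas. The lower bound extends the potential-theoretic treatment of Obrechkoff's inequality in [1, 6]. The duality step is of the Jensen measure type used by Koosis [12]. We correct a locally defined function by Hörmander's method [11], and obtain positivity by a saddle point argument, as De Angelis [5] did for high powers of a fixed function. The new points are the functional (2) and a construction that is uniform over all spectra and all saddle points.

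## 2. NOTATIONS AND PRELIMINARIES

We write $z=x+iy$ and $\Pi=\{y>0\}$. The open disc with centre $z$ and radius $r$ is $D(z,r)$, and plane integrals are taken with respect to area. The relation $a\asymp b$ means $ca\le b\le Ca$. Unless stated otherwise, $c$ and $C$ are positive absolute constants.

A *spectrum* is a finite or countable family $\Lambda\subset\mathbb C$ with finite multiplicities, invariant under conjugation. Sums and products over $\Lambda$ count multiplicities, and $n\Lambda$ is $\Lambda$ with every multiplicity multiplied by $n$. For finite $\Lambda$ we put $P_\Lambda(z)=\prod(z-\lambda)$.

A compactly supported measure $\mu$ *annihilates* $\Lambda$ if $\hat\mu(z)=\int e^{zt}d\mu(t)$ vanishes on $\Lambda$ with at least the given multiplicities. Define

$$L(\Lambda)=\inf\{T:\ \text{some probability measure on }[0,T]\text{ annihilates }\Lambda\}.$$

By weak compactness, a finite infimum is attained, and $L(\Lambda)$ is the supremum of $L$ over the finite subspectra of $\Lambda$.

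Let $\mathcal H$ be the class of subharmonic $h\ge0$ in $\Pi$ with

$$\int_0^\infty h(x+iy)\,dy\le1\quad\text{for all }x.\tag{3}$$

By the mean value inequality over discs, it is enough to know (3) for almost all $x$, and (3) implies $h(z)\le1/y$. We define $\tau(\Lambda)$ by (2), with $h\in\mathcal H$, and put $\tau(\Lambda)=\infty$ if $\Lambda$ has a real point. Like $L$, it is the supremum of its values on finite subspectra.

For a real polynomial $P$ with $P(0)\ne0$, let $N(P)$ be the least degree of a nonzero multiple of $P$ with nonnegative coefficients. Let $\mathcal H_d$ be the class of subharmonic $H\ge0$ in $\mathbb C\setminus[0,\infty)$ with mean value at most $1$ on every circle centred at $0$. Put

$$\tau_d(P)=\sup_{H\in\mathcal H_d}\ \sum_{P(\zeta)=0}H(\zeta).$$

If $P$ has a positive root, both quantities are taken to be $\infty$.

Let $Z$ be a finite family in a domain $O$. A *potential of $Z$ in $O$* is a function $V\ge0$ with compact support in $O$ such that $V+\sum_{w\in Z}\log|z-w|$ is smooth. We write $\Delta V$ for the Laplacian of this smooth function.

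**Proposition 2.1.** *If $V$ is such a potential and $h$ is subharmonic in $O$, then $2\pi\sum_{w\in Z}h(w)\le\int h\,\Delta V$.*

**Proof.** For smooth $h$, the right side minus the left side is $\int V\Delta h\ge0$. The general case follows by mollification. ∎

**Proposition 2.2.** (Mazur–Orlicz [16]) *Let $p$ be a sublinear functional on a real vector space and let $\mathcal S$ be a nonempty convex subset. There is a linear functional $\ell\le p$ with $\inf_{\mathcal S}\ell=\inf_{\mathcal S}p$.*

**Proposition 2.3.** (Hörmander [11, Lemma 4.4.1]) *Let $\psi\in C^2(\mathbb C)$ satisfy $\Delta\psi>0$, and let $g$ be bounded and measurable with compact support. There is a solution of $\bar\partial s=g$ with*
$$\int|s|^2e^{-2\psi}\le4\int|g|^2e^{-2\psi}/\Delta\psi .$$

**Proposition 2.4.** *There are absolute constants $r_0,C>0$ such that $\int_{D(0,r_0)}e^{-2U}\le C$ whenever $U\le0$ is subharmonic in $D(0,1)$ and $U(0)\ge-13$.*

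**Proof.** We recall the standard argument. Let $\sigma$ be the restriction of the Riesz measure of $U$ to $D(0,r)$, where $r=e^{-26}$. Let $U_1\le0$ be its Green potential in the unit disc. The Riesz formula at $0$ gives $\|\sigma\|\le1/2$.

The function $U-U_1$ is nonpositive and harmonic in $D(0,r)$. By Harnack's inequality it is at least $-39$ in $D(0,r/2)$. If $\sigma\neq0$, Jensen's inequality gives
$$e^{-2U_1(z)}\le\|\sigma\|^{-1}\int2|z-\zeta|^{-1}d\sigma(\zeta).$$
The right side has uniformly bounded integral over the unit disc. ∎

## 3. A QUANTITATIVE FARKAS THEOREM

**Theorem 3.1.** (Farkas theorem for exponentials). *There is an absolute constant $C_0$ such that, for every spectrum $\Lambda$,*
$$\tau(\Lambda)\le L(\Lambda)\le C_0\,\tau(\Lambda).$$
*If $\Lambda$ is finite, then moreover $\lim_{n\to\infty}L(n\Lambda)/n=\tau(\Lambda)$.*

We need three lemmas. The first shows that subharmonic certificates exclude solutions. The second produces a potential when there is no certificate, and the third converts a potential into a positive measure.

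**Lemma 3.1.** *For every real polynomial $P$ with $P(0)\neq0$ we have $\tau_d(P)\le N(P)$.*

**Proof.** Let $Q$ be a multiple of $P$ of degree $N$ with nonnegative coefficients. We may assume $Q(0)>0$. Take $H\in\mathcal H_d$, and in the strip $0<y<2\pi$ put
$$h(z)=H(e^z),\qquad v(z)=\log Q(e^x)-\log|Q(e^z)|\ge0.$$
Off the zeros $w$ of $Q(e^z)$ we have $\Delta v=\nu(x)$, where $\nu=(\log Q(e^x))''\ge0$ and $\int\nu=N$.

Near the two boundary lines, $v$ extends smoothly and is nonnegative, and it vanishes on them. So $\nabla v$ also vanishes there. Moreover $v$ and $\nabla v$ tend to $0$ uniformly as $|x|\to\infty$.

Let $\chi=\alpha(x)\gamma(y)$ be a smooth cutoff in the strip with values in $[0,1]$, chosen as follows. The factor $\alpha$ equals $1$ on $[-R,R]$, vanishes off $[-R-1,R+1]$, and has derivatives bounded independently of $R$. The factor $\gamma$ has compact support in $(0,2\pi)$, equals $1$ on $[\varepsilon,2\pi-\varepsilon]$, and satisfies $\gamma^{(j)}=O(\varepsilon^{-j})$. For large $R$ and small $\varepsilon$, Proposition 2.1 applies to $\chi v$ and gives
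$$2\pi\sum h(w)\le2\pi N+\int h\,(2\nabla\chi\cdot\nabla v+v\Delta\chi).$$

Fix $R$. The terms in the bracket that contain a derivative of $\gamma$ stay bounded as $\varepsilon\to0$, and they are supported in a set of area $O(\varepsilon)$. Since $h$ is integrable on bounded parts of the strip, their contribution tends to $0$. The other terms contribute at most $C\sup_{|x|\ge R}(v+|\nabla v|)$, which tends to $0$ as $R\to\infty$. Hence $\sum h(w)\le N$. ∎

**Lemma 3.2.** *Let $\Lambda$ be finite, nonempty and without real points, and let $\varepsilon>0$. There are a potential $V$ of $\Lambda$ in $\mathbb C$, vanishing near $\mathbb R$, and a function $0\le\nu\in C_c(\mathbb R)$ such that*
$$\Delta V(z)\le\nu(x),\qquad0<\int\nu\le\tau(\Lambda)+\varepsilon .$$

**Proof.** On $C_c(\Pi)$ consider the sublinear functional
$$p(g)=\int_{\mathbb R}\sup_{y>0}g(x+iy)\,dx .$$
Let $\mathcal S$ be the convex set of all $\Delta V$, where $V$ is a potential of $\Lambda\cap\Pi$ in $\Pi$. Let $k_r$ be a radial mollifier of small radius $r$. Then
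$$V_r(z)=\sum_{\lambda\in\Lambda\cap\Pi}\big(k_r*\log|\cdot|-\log|\cdot|\big)(z-\lambda)$$
is such a potential, and $\Delta V_r=2\pi\sum k_r(\cdot-\lambda)$.

Choose $\ell$ by Proposition 2.2. If $g\le0$, then $\ell(g)\le p(g)=0$, so $\ell$ is a positive Radon measure. Adding a nonnegative test function $\varphi$ to a potential gives another potential, and $\inf_{\mathcal S}\ell\ge0$. Hence $\ell(\Delta\varphi)\ge0$ for all such $\varphi$. Thus $\ell$ has a subharmonic density $h\ge0$.

Testing $\ell\le p$ on products $\alpha(x)\gamma(y)$ with $\alpha\ge0$ and $0\le\gamma\le1$ gives $h\in\mathcal H$. Therefore
$$\inf_{\mathcal S}p\le\lim_{r\to0}\ell(\Delta V_r)=2\pi\sum h(\lambda)\le\tau(\Lambda).$$

Choose $V$ with $p(\Delta V)\le\tau(\Lambda)+\varepsilon$, put $\nu(x)=\sup_{y>0}\Delta V(x+iy)$, and extend $V$ by $V(\bar z)=V(z)$. Proposition 2.1 with $h=1$ shows that $\nu\ne0$. ∎

**Lemma 3.3.** *For every $\kappa\ge1$ there is $K_0(\kappa)$ with the following property. Let $K\ge K_0(\kappa)$, let $\Lambda$ be a finite spectrum, and let $\rho:\mathbb R\to(0,\infty)$ be $1$-Lipschitz with $\int\rho^{-2}<\infty$. Suppose that functions $\Theta$ and $q$ satisfy:*

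*(a) $\Theta$ is holomorphic in $O=\{|y|<\rho(x)/\kappa\}$ and $|\Theta(z)|\le\kappa\rho(x)^{-2}$ there. On $\mathbb R$ it is real and $\Theta\ge\kappa^{-1}\rho^{-2}$.*

*(b) $q=\log|P_\Lambda|+q_0\le0$, where $q_0\in C^2(\mathbb C)$ and $K\Theta(x)+\Delta q_0(z)\ge K\kappa^{-1}\rho(x)^{-2}$.*

*(c) $\int_{D(t,\rho(t)/\kappa)}e^{-2q}\le\kappa\rho(t)^2$ for all real $t$.*

*Then $L(\Lambda)\le T:=K\int_{\mathbb R}\Theta$.*

**Proof.** In this proof all constants depend only on $\kappa$.

*Step 1: a function peaked along the real axis.* Let $\Phi$ be holomorphic in the simply connected domain $O$ and real on $\mathbb R$, with $\Phi''=\Theta$ and $\Phi'(-\infty)=0$. Along $\mathbb R$, the function $K\Phi'$ increases from $0$ to $T$.

For $|y|\le\rho(x)/(4\kappa)$, Cauchy's estimates give $|\Theta'(z)|\le C\rho(x)^{-3}$ and $|\Theta''(z)|\le C\rho(x)^{-4}$. We can therefore fix $\delta=\delta(\kappa)\le1/(4\kappa)$ such that, for $|y|\le\delta\rho(x)$,
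$$\Big|\Phi(z)-\Phi(x)-iy\Phi'(x)+\tfrac12y^2\Theta(x)\Big|\le C\frac{|y|^3}{\rho(x)^3}\le\tfrac14y^2\Theta(x).\tag{4}$$

Take a smooth $\chi:\mathbb R\to[0,1]$, supported in $[-1,1]$ and equal to $1$ on $[-\frac12,\frac12]$. Put
$$G(z)=\chi\Big(\frac y{\delta\rho(x)}\Big)e^{K\Phi(z)},\qquad g=\bar\partial G,$$
with $G=0$ outside $O$. The function $G$ is locally Lipschitz. On the support of $g$ we have $\delta\rho(x)/2\le|y|\le\delta\rho(x)$, so (4) gives
$$|g(z)|\le Ce^{-cK}\rho(x)^{-1}e^{K\Phi(x)}.\tag{5}$$

*Step 2: inserting the zeros.* The map $t\mapsto t+\delta\rho(t)$ is an increasing homeomorphism of $\mathbb R$ without fixed points. Hence an orbit $(t_k)_{k\in\mathbb Z}$ of this map partitions $\mathbb R$. Put $\rho_k=\rho(t_k)$, and let $g_k$ be $g$ times the indicator of $\{t_k\le x<t_{k+1}\}$.

The part of $\operatorname{supp}G$ over $[t_k,t_{k+1}]$ lies in $D(t_k,\rho_k/\kappa)$. By (c), this disc contains no point of $\Lambda$, because $e^{-2q}$ is not integrable near such a point. Thus $G$ vanishes near $\Lambda$.

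Set
$$W_k(z)=\frac{\rho_k\,\Theta(x)^{-1/2}}{\rho_k^2+|z-t_k|^2}.$$
Then $W_k\asymp1$ on $\operatorname{supp}g_k$. The bounds for $\Theta'$ and $\Theta''$, together with $\rho(x)\le\rho_k+|z-t_k|$, give
$$|\nabla\log W_k|\le C\rho(x)^{-1},\qquad|\Delta\log W_k|\le C\rho(x)^{-2}.$$
By (b), the weight $\psi_k=K\Phi(x)+q_0+3\log W_k$ therefore satisfies $\Delta\psi_k\ge\rho(x)^{-2}$ when $K$ is large.

Apply Proposition 2.3 to $g_k/P_\Lambda$ with this weight, and multiply the solution by $P_\Lambda$. We obtain $s_k$ with $\bar\partial s_k=g_k$ and, by (5) and (c),
$$\int|s_k|^2e^{-2K\Phi(x)-2q}\,W_k^{-6}\le Ce^{-2cK}\rho_k^2.\tag{6}$$
The function $s_k$ is continuous, is holomorphic off $\operatorname{supp}G$, and vanishes on $\Lambda$ with the required multiplicities.

*Step 3: summing the corrections.* If $\bar\partial u$ is bounded on $D(z,r)$, then
$$|u(z)|\le Cr^{-1}\|u\|_{L^2(D(z,r))}+Cr\|\bar\partial u\|_{L^\infty(D(z,r))}.$$
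This follows by subtracting the Cauchy transform of $\bar\partial u$ over the disc. We apply it with $r=\rho(x)/K$ and
$$u(\zeta)=s_k(\zeta)\exp\big(-K\Phi(x)-K\Phi'(x)(\zeta-x)\big).$$

On this disc $W_k\asymp W_k(z)$, and the exponential factor has modulus comparable to $e^{-K\Phi(\operatorname{Re}\zeta)}$. Since $q\le0$, (6) bounds the first term by
$$CKe^{-cK}\rho_k\rho(x)^{-1}W_k(z)^3 .$$
The second term vanishes unless the disc meets $\operatorname{supp}g_k$. In that case $\rho(x)\asymp\rho_k$ and $W_k(z)\asymp1$, so (5) gives the same bound. Consequently
$$|s_k(z)|\le CKe^{-cK}e^{K\Phi(x)}\frac{\rho(x)^2\rho_k}{(\rho_k+|z-t_k|)^3}.$$

The interval $[t_k,t_{k+1}]$ has length $\delta\rho_k$, and for $t$ in it
$$\rho(x)+|y|+|x-t|\le3(\rho_k+|z-t_k|).$$
We may therefore compare the sum over $k$ with $\int(\rho(x)+|y|+|x-t|)^{-3}dt$. It follows that $s=\sum s_k$ converges locally uniformly and
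$$|s(z)|\le CKe^{-cK}e^{K\Phi(x)}\big(1+|y|/\rho(x)\big)^{-2}.\tag{7}$$
Thus $F=G-s$ is entire and vanishes on $\Lambda$ with the required multiplicities.

*Step 4: support and positivity.* Define
$$f(t)=\frac1{2\pi}\int_{\mathbb R}F(x+iy)e^{-t(x+iy)}dy .$$
By (7) and Cauchy's theorem, $f$ is continuous and does not depend on $x$. By (4) and (7),
$$|f(t)|\le C\rho(x)e^{K\Phi(x)-tx}.$$
Letting $x\to-\infty$ gives $f(t)=0$ for $t<0$. Letting $x\to+\infty$ gives $f(t)=0$ for $t>T$. Fourier inversion now yields $F=\hat f$.

For $0<t<T$, choose $x$ with $K\Phi'(x)=t$. Put $\sigma=\sqrt{K\Theta(x)}\asymp\sqrt K/\rho(x)$ and substitute $y=\eta/\sigma$. By (4) and (7),
$$2\pi\sigma e^{tx-K\Phi(x)}f(t)=\int\chi\Big(\frac\eta{\delta\sigma\rho(x)}\Big)e^{-\eta^2/2+R(\eta)}d\eta+O(K^{3/2}e^{-cK}),$$
where $|R(\eta)|\le\min(\eta^2/4,\ C|\eta|^3K^{-1/2})$ on the support of the cutoff.

Since $|e^R-1|\le|R|e^{|R|}$, the right side equals $\sqrt{2\pi}+O(K^{-1/2})$, uniformly in $t$. Hence $\operatorname{Re}f>0$ throughout $(0,T)$ once $K\ge K_0(\kappa)$. As $\Lambda$ is symmetric, $\operatorname{Re}f(t)\,dt$ annihilates $\Lambda$. ∎

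**Proof of Theorem 3.1.** We may assume that $\Lambda$ is finite and nonempty. We may also assume that it has no real point, since otherwise all the quantities are infinite.

*The lower bound.* Let a probability measure $\mu$ on $[0,T]$ annihilate $\Lambda$, and let $T'>T$. Let $E$ be the space of real solutions of $P_\Lambda(d/dt)p=0$. We first claim that
$$p\in E,\quad p\ge0\text{ on }[0,T']\quad\Longrightarrow\quad p=0.\tag{8}$$
Indeed, $\int p(t+s)\,d\mu(t)=0$ for all $s$. So $p(t_0+s)=0$ whenever $t_0\in\operatorname{supp}\mu$ and $0\le s\le T'-T$, and $p$ is analytic.

By compactness of the unit sphere of $E$, (8) remains true for all small $\delta$ with $[0,T']\cap\delta\mathbb Z$ in place of $[0,T']$. The classical Farkas theorem then gives numbers $c_k\ge0$, not all zero, with
$$\sum_{0\le k\le T'/\delta}c_kp(k\delta)=0\qquad(p\in E).$$
For small $\delta$ the map $z\mapsto e^{\delta z}$ is injective on $\Lambda$, and $\sum c_k\zeta^k$ is a multiple of $\prod(\zeta-e^{\delta\lambda})$.

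Given $h\in\mathcal H$, define $H\in\mathcal H_d$ by
$$H(e^{\delta z})=\frac\pi\delta\big(h(z)+h(\bar z+2\pi i/\delta)\big),\qquad0<y<2\pi/\delta .$$
Lemma 3.1 gives $(2\pi/\delta)\sum_{\Lambda\cap\Pi}h(\lambda)\le T'/\delta$. Hence $\tau(\Lambda)\le L(\Lambda)$.

*The upper bound.* Take $V$ and $\nu$ from Lemma 3.2 and put $M=\int\nu$. We construct $\rho$, $q$ and $\Theta$ for Lemma 3.3 with an absolute $\kappa$.

Starting at $\min\operatorname{supp}\nu$, choose consecutive intervals $I_j=[a_{j-1},a_j]$ of lengths $l_j$ with $l_j\int_{I_j}\nu=1$, until the mass of $\nu$ is exhausted. The process stops because $l_j\ge1/M$, and $\sum1/l_j=M$. Put
$$\rho(x)=\min_j|x-a_j+il_j|.$$
This function is $1$-Lipschitz, and $\int\rho^{-2}\le\pi M$.

If $I_j$ meets $J_x=[x-\rho(x)/4,\,x+\rho(x)/4]$, then $\rho(x)\le2l_j+\rho(x)/4$, so $l_j\ge3\rho(x)/8$. At most three such intervals can meet $J_x$. Hence
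$$\int_{J_x}\nu\le8/\rho(x).\tag{9}$$

Let $\omega_t$ be the triangular probability density with centre $t$ and half-width $\rho(t)/5$. Put
$$\beta(x)=\frac12\int\Big(|x-t|-\int|x-s|\,\omega_t(s)\,ds\Big)\nu(t)\,dt .$$
The bracket lies in $[-\rho(t)/5,0]$ and vanishes unless $|x-t|<\rho(t)/5$. In that case $t\in J_x$, $\rho(t)\le5\rho(x)/4$ and $\omega_t\le6/\rho(x)$. By (9),
$$-1\le\beta\le0,\qquad\beta''(x)=\nu(x)-\int\omega_t(x)\nu(t)\,dt\ge\nu(x)-48\rho(x)^{-2},$$
and $\beta''$ is continuous.

Put $q(z)=\beta(x)-V(z)$. Then $q\le0$ everywhere and $q\ge-1$ on $\mathbb R$. Also $q_0=q-\log|P_\Lambda|$ is $C^2$, with $\Delta q_0\ge-48\rho(x)^{-2}$. For each real $t$, Proposition 2.4 applies to
$$U(\zeta)=q\big(t+\rho(t)\zeta/2\big)+12(|\zeta|^2-1).$$
This gives (c) for a large absolute $\kappa$.

Finally put
$$\Theta(z)=\int_{\mathbb R}\big((z-t)^2+\rho(t)^2\big)^{-3/2}dt .$$
The number $d=|x-t+i\rho(t)|$ satisfies
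$$\tfrac13(\rho(x)+|x-t|)\le d\le2(\rho(x)+|x-t|).$$
Hence $\frac18\rho^{-2}\le\Theta\le27\rho^{-2}$ on $\mathbb R$. For $|y|<\rho(x)/6$, the base of the power has real part $d^2-y^2\ge3d^2/4$. So $\Theta$ is holomorphic there and $|\Theta(z)|\le42\rho(x)^{-2}$.

Thus (a) holds for $\kappa\ge42$, and then (b) holds for $K\ge768$. Since $\int\Theta=2\int\rho^{-2}\le2\pi M$, Lemma 3.3 gives
$$L(\Lambda)\le2\pi K(\tau(\Lambda)+\varepsilon)$$
with an absolute $K$. Let $\varepsilon\to0$.

*The limit.* Keep $V$ and $\nu$, but now take $\rho(x)=\sqrt{1+x^2}$ and
$$\Theta(z)=\frac1\pi\int\frac{a\,\nu(t)\,dt}{(z-t)^2+a^2}+\frac{2\varepsilon}{1+z^2}.$$
For small $a>0$, uniform convergence of the Poisson integral on $\operatorname{supp}\nu$ gives $\Theta\ge\nu+\varepsilon\rho^{-2}$ on $\mathbb R$.

The singularities of $\Theta$ and the support of $V$ lie in a compact set disjoint from $\mathbb R$, and $\Theta(z)=O(|z|^{-2})$ at infinity. Therefore (a)–(c) hold for the spectrum $n\Lambda$, with $q=-nV$, $K=n$, and a $\kappa$ independent of $n$. For large $n$ we obtain
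$$n\tau(\Lambda)=\tau(n\Lambda)\le L(n\Lambda)\le n\big(\tau(\Lambda)+\varepsilon+2\pi\varepsilon\big).$$
Since $\varepsilon$ is arbitrary, the limit follows. ∎

**Corollary 3.1.** *A spectrum $\Lambda$ is annihilated by a compactly supported probability measure if and only if it has no real point and*
$$\sum_{\lambda\in\Lambda\cap\Pi}h(\lambda)<\infty\quad\text{for every }h\in\mathcal H.\tag{10}$$

**Proof.** It remains to see that (10) makes the supremum in (2) finite. Otherwise there are $h_j\in\mathcal H$ whose sums exceed $2^j$. The series $\sum_{j\ge1}2^{-j}h_j$ converges locally uniformly, since $h_j\le1/y$. Its sum belongs to $\mathcal H$ and violates (10). ∎

**Theorem 3.2.** (Least degree in Poincaré's theorem). *For every real polynomial $P$ with $P(0)\ne0$,*
$$\tau_d(P)\le N(P)\le C_0\,\tau_d(P).$$

**Proof.** The first inequality is Lemma 3.1. For the second, assume that $P$ has no positive root, and let $\Lambda$ be the family of zeros of $P(e^z)$.

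Extend $h\in\mathcal H$ by $h(\bar z)=h(z)$. The functions
$$H_n(e^z)=\pi\sum_{|k|\le n}h(z+2\pi ik),\qquad0<y<2\pi,$$
belong to $\mathcal H_d$. Letting $n\to\infty$ gives $\tau(\Lambda)\le\tau_d(P)$.

It remains to show that $N(P)\le L(\Lambda)$. Let a probability measure $\mu$ on $[0,T]$ annihilate $\Lambda$. Let $\mu_k$ be its restriction to $[k,k+1)$, translated to $[0,1)$. Take $\lambda\in\Lambda$ and $j$ less than its multiplicity. Since $\Lambda$ is $2\pi i$-periodic, all Fourier coefficients of the measure
$$\sum_k(s+k)^je^{\lambda(s+k)}d\mu_k(s)$$
vanish, so this measure is zero. Division by $e^{\lambda s}$ and induction on $j$ give $\sum_kk^je^{\lambda k}\mu_k=0$. Hence $\sum_k\mu_k([0,1))\zeta^k$ is a nonzero multiple of $P$ of degree at most $T$. ∎

**Remark 3.1.** The proof of Lemma 3.1 uses only the inequality $|Q(\zeta)|\le Q(|\zeta|)$, since $\nu\ge0$ then follows from the three circles theorem. So every real polynomial of degree $n$ satisfying this inequality has a nonzero multiple with nonnegative coefficients of degree at most $C_0n$. This is a finite-degree counterpart of the theorem of [1].

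The following estimates are proved in the Appendix. Part (i) is the continuous form of the bounds of Obrechkoff and Curtiss.

**Proposition 3.1.** *Let $\Lambda$ have no real point, and let sums over $\lambda$ run over $\Lambda\cap\Pi$.*

*(i) For every $r>0$,*
$$\frac\pi r\,\#\{\lambda:0<\operatorname{Im}\lambda\le r\}\le\tau(\Lambda)\le\pi\sum\frac1{\operatorname{Im}\lambda}.$$

*(ii) For every real $a$, $\ \tau(\Lambda)\ge4\sum|\operatorname{Re}\lambda-a|\,|\lambda-a|^{-2}$.*

*(iii) Suppose that $\Lambda\subset i\mathbb R$ has $n_k$ points with $2^k\le\operatorname{Im}\lambda<2^{k+1}$, $k\in\mathbb Z$. Then*
$$\tau(\Lambda)\le C\Big(\sum_k4^{-k}n_k^2\Big)^{1/2}.$$
*If all points of $\Lambda$ have the form $\pm2^ki$, the reverse inequality also holds, with another constant.*

**Remark 3.2.** Counting eigenvalues by dyadic frequency ranges cannot replace (2). Place $2^k$ points in each strip $2^k\le y<2^{k+1}$, $0\le k<n$, and add their conjugates.

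- If the points are $i,2i,\dots,(2^n-1)i$, then $\pi\le L\le2\pi$. The upper bound comes from Lebesgue measure on $[0,2\pi]$.
- If the points of the $k$th strip all lie at $2^ki$, then $L\asymp\sqrt n$, by (iii).
- If they all lie at $2^k(-1+i)$, then $L\asymp n$, by (i) and (ii).

## 4. APPLICATIONS

### 4.1. An alternative theorem for sign changes

**Theorem 4.1.** *Let $\Lambda$ be a finite nonempty spectrum. If $0\le T<\tau(\Lambda)$, some real solution of $P_\Lambda(d/dt)p=0$ is positive on $[0,T]$. If $T>C_0\tau(\Lambda)$, every nonzero real solution takes both signs on every interval of length $T$.*

**Proof.** In the first case $T<L(\Lambda)$. So zero does not belong to the compact convex hull of the evaluation functionals $p\mapsto p(t)$, $0\le t\le T$. Strict separation gives a positive solution. In the second case $T>L(\Lambda)$, and (8) applies to all translates of $\pm p$. ∎

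For example, consider a nonzero real trigonometric sum with frequencies $0<\omega_1<\dots<\omega_n$ and no constant term. We have $\sum_k4^{-k}n_k^2\le8\sum_jj/\omega_j^2$. By Proposition 3.1(iii), the sum changes sign on every interval of length
$$C\Big(\sum_j j/\omega_j^2\Big)^{1/2}.$$
Up to the constant, this sharpens the bound $\pi\sum1/\omega_j$ for gaps between zeros, which is the one-dimensional case of [13].

### 4.2. Constrained controllability in discrete time

Let $X\ne\{0\}$ and $U$ be real Banach spaces, and let $A:X\to X$ and $B:U\to X$ be bounded linear operators. Let $\Omega\subset U$ be a convex cone containing zero. Consider
$$x(k+1)=Ax(k)+Bu(k),\qquad u(k)\in\Omega .$$
Let $N_\Omega$ be the least number of steps after which every state can be steered to zero, with $N_\Omega=\infty$ if there is no such number. Let $N_0$ be the same number for controls in the subspace $\Omega-\Omega$.

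**Theorem 4.2.** *Assume $N_0<\infty$.*

*(i) If $A^rP(A)=0$ for a real polynomial $P$ with $P(0)\ne0$, then $N_\Omega\le N_0+r+C_0\tau_d(P)$.*

*(ii) If $U=\mathbb R$ and $\Omega=[0,\infty)$, then $A$ has a minimal polynomial $\zeta^rP(\zeta)$ with $P(0)\ne0$, and*
$$\max\{N_0,\tau_d(P)\}\le N_\Omega\le3N_0+C_0\tau_d(P).$$

**Proof.** (i) We may assume $d=N(P)<\infty$. Choose a multiple $1+c_1\zeta+\dots+c_d\zeta^d$ of $P$ with $c_i\ge0$. Then
$$-A^jB\omega=\sum_{i=1}^dc_iA^{j+i}B\omega\qquad(j\ge r,\ \omega\in\Omega).\tag{11}$$
Steer $A^dx_0$ to zero with controls in $\Omega-\Omega$, and apply $A^r$. This gives
$$A^{N_0+r+d}x_0+\sum_{j=r}^{r+N_0-1}A^jB(\omega_j-\omega_j')=0,\qquad\omega_j,\omega_j'\in\Omega .$$
Replace the negative terms by means of (11). The result steers $x_0$ to zero in $N_0+r+d$ steps with controls in $\Omega$. Now apply Theorem 3.2.

(ii) Put $b=B1$. Steering $b$ to zero in $n$ steps means that $R(A)b=0$, where $R$ is monic of degree $n$ and its other coefficients are the controls. Since $A^{N_0}X\subset\operatorname{span}\{A^jb\}$, it follows that $R(A)A^{N_0}=0$.

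Taking $n=N_0$ shows that the minimal polynomial exists and that $r\le2N_0$. So (i) gives the upper bound. If the controls are nonnegative, then $R$ is a multiple of $P$ with nonnegative coefficients, whence $n\ge N(P)\ge\tau_d(P)$. ∎

**Remark 4.1.** Theorem 4.2 requires no closedness of range cones, no interior point of $\Omega$, and no surjectivity of $A$.

### 4.3. Constrained controllability of semigroups

Let $A$ generate a $C_0$-semigroup $S(t)$ on a real Banach space $X$. To include boundary controls, let $b$ belong to the extrapolation space $X_{-1}$. This is the completion of $X$ in the norm $\|(z_0-A)^{-1}x\|$, for a large real $z_0$. The semigroup extends to $X_{-1}$, where its generator has domain $X$ and is similar to $A$.

The solution of $\dot x=Ax+bu$ is
$$x(T)=S(T)x_0+\int_0^TS(T-t)b\,u(t)\,dt .$$
Let $T_0$ be the infimum of the times in which every $x_0\in X$ can be steered to zero by some $u\in L^\infty(0,T;\mathbb R)$. Let $T_+$ be the same infimum under the constraint $u\ge0$.

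**Theorem 4.3.** (Null-controllability by a nonnegative control). *Assume $T_0<\infty$. Then the resolvent of $A$ is meromorphic in $\mathbb C$. If $\Lambda$ is the family of its poles, counted with their orders, then*
$$\max\{T_0,L(\Lambda)\}\le T_+\le2T_0+L(\Lambda).\tag{12}$$
*Consequently $T_+\asymp T_0+\tau(\Lambda)$ with absolute constants. In particular, $T_+<\infty$ if and only if $A$ has no real eigenvalue and (10) holds.*

**Proof.** We work in the complexification of $X_{-1}$ and identify integrable functions with measures. For a compactly supported measure $\mu$ on $[0,\infty)$, define the strong integrals
$$S(\mu)=\int S(t)\,d\mu(t),\qquad E_\mu(z)=\int\!\!\int_0^se^{z(s-t)}S(t)\,dt\,d\mu(s).$$
These operators commute with the semigroup, and $E_\mu$ is entire of exponential type. Also
$$(z-A)E_\mu(z)=\hat\mu(z)I-S(\mu).\tag{13}$$

Fix $T>T_0$ and $\varepsilon>0$. Steer the state $\int_0^\varepsilon S(t)b\,dt\in X$ to zero in time $T$ by a control $u$. Put $g(t)=u(T-t)$ on $[0,T)$, $g=1$ on $[T,T+\varepsilon]$, and $g=0$ elsewhere. Then $g\ne0$ and $S(g)b=0$.

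Every $S(T)x_0$ with $x_0\in X$ has the form $S(v)b$. By density, $S(g)S(T)=0$. With $\gamma=g(\cdot-T)$, (13) now gives
$$(z-A)^{-1}=E_\gamma(z)/\hat\gamma(z),\qquad\hat\gamma(z)=e^{Tz}\hat g(z).\tag{14}$$
So the resolvent is meromorphic and $g$ annihilates $\Lambda$. If $T>T_+$, we can take $g\ge0$, and then $L(\Lambda)\le T+\varepsilon$. This proves the lower bound in (12).

Conversely, assume $L=L(\Lambda)<\infty$. Let $\mu$ be an annihilating probability measure on $[0,L]$, translated so that $0\in\operatorname{supp}\mu$. We claim that
$$S(t)S(\mu)b=0\qquad(t\ge T).\tag{15}$$
The argument is modelled on Henry's treatment of small solutions [9].

Fix a continuous linear functional $\xi$. Put $p(t)=\langle\xi,S(t)S(\mu)b\rangle$ for $t\ge0$, and $p(t)=0$ for $t<0$. By (13), for large $\operatorname{Re}z$,
$$\int_0^\infty e^{-zt}p(t)\,dt=\big\langle\xi,\ \hat\mu(z)(z-A)^{-1}b-E_\mu(z)b\big\rangle .$$
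The right side is entire, because $\hat\mu$ cancels the poles. By (14) it is a quotient of entire functions of exponential type, and an entire quotient of such functions is again of exponential type. It is also square integrable on a vertical line. By the Paley–Wiener theorem, $p$ has compact support.

Moreover $\int p(t+s)g(s)\,ds=0$ for $t\ge0$, since $S(g)b=0$. By Titchmarsh's theorem, the right endpoints of compact supports add under convolution. Hence, unless $p=0$,
$$\max\operatorname{supp}p\le\min\operatorname{supp}g\le T .$$
This proves (15). The three classical facts just used can be found in [14].

Put $w=\mu*\mathbf 1_{[T,\,2T+\varepsilon]}$. This function is bounded, nonnegative and supported in $[0,2T+L+\varepsilon]$. On $[T+\varepsilon,2T+\varepsilon]$ it is at least $\mu([0,\varepsilon])>0$. By (15), $S(w)b=0$.

Given $x_0\in X$, steer $S(L)x_0$ to zero in time $T$. Then $S(T+L)x_0+S(v)b=0$ for a bounded $v$ supported in $[0,T]$. For every real $M$ it follows that
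$$S(2T+L+\varepsilon)x_0+S\big(v(\cdot-T-\varepsilon)+Mw\big)b=0 .$$
For large $M$, the function $v(\cdot-T-\varepsilon)+Mw$ is nonnegative. Reversed in time, it is the required control. This proves (12). The remaining assertions follow from Theorem 3.1 and Corollary 3.1. ∎

**Example 4.1.** Regard complex $\ell^2$ as a real space. For $0\le\alpha\le2$ consider
$$\dot x_n=(-n^2+in^\alpha)x_n+u,\qquad n\ge1 .$$
The biorthogonal families of [8] give $T_0=0$ by the moment method. To obtain a bounded control, one solves the moment problem for $u'+u/2$, with the additional exponent $-1/2$.

There is no real eigenvalue, so every finite truncation is null-controllable with $u\ge0$. The full system, however, has $T_+<\infty$ *if and only if* $\alpha>1$.

For $\alpha\ne1$ this follows from Proposition 3.1(i). For $\alpha=1$, use the subharmonic functions $h_n(z)=n^2|z+n^2+in|^{-3}$. With $s=\sqrt{\max(-x,0)}$,
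$$\sum_n\int_0^\infty h_n(x+iy)\,dy\le C\sum_n\frac{n^2}{(n+|x+n^2|)^2}\le C\sum_n(1+|n-s|)^{-2}\le C .$$
On the other hand $h_n(-n^2+in)=1/(8n)$. Hence $\tau(\Lambda)=\infty$.

**Remark 4.2.** In Theorem 4.3 the class $L^\infty$ cannot be replaced by $L^2$. Take the translation group on $L^2(\mathbb R/\mathbb Z)$ modulo constants, with $b$ the Dirac mass. This system is null-controllable in time $1$ by $L^2$ controls, and $L(\Lambda)\le1$. But a nonnegative control only adds a nonnegative function to the translated state. So a state that is not essentially bounded above never becomes constant.

## 5. CONCLUSIONS

The single functional (2) determines, up to an absolute factor, the shortest horizon on which the positive moment problem (1) is solvable. For one bounded scalar control it decides exactly when null-controllability survives a sign constraint, and it measures the time required. The value of $C_0$ given by the proof is very large, and we have not tried to optimize it. For general control cones we have proved only the upper bound in Theorem 4.2(i).

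## APPENDIX

Here we prove Proposition 3.1.

(i) For the lower bound use $h(z)=\max(2r-y,0)/(2r^2)$. For the upper bound, note that $\tau$ is subadditive under unions. The pair $a\pm ib$ is annihilated by the measure with masses $1$ at $0$ and $e^{-\pi a/b}$ at $\pi/b$. So the value of $\tau$ for this pair is at most $\pi/b$.

(ii) Use $h(z)=\frac2\pi\big|\operatorname{Re}\frac1{z-a}\big|$.

(iii) Let $h\in\mathcal H$ and put $m_k=\int_{2^{k-1}}^{2^{k+2}}h(iy)\,dy$. Then $m_k\le1$ and $\sum m_k\le3$. By the Cauchy–Schwarz inequality, it suffices to prove
$$h(iy_0)\le C2^{-k}\sqrt{m_k}\qquad(2^k\le y_0<2^{k+1}).$$
The map $h\mapsto2^kh(2^k\cdot)$ preserves $\mathcal H$, so we may assume $k=0$. Then $h\le2$ on the closed disc of radius $1/2$ about $iy_0$.

The imaginary axis divides this disc into two halves. In each half, $h$ is at most the half-plane Poisson integral of its values on the diameter, plus twice the harmonic measure of the arc. The first function has integral at most $m_0$ on every vertical line. The second is at most $C|z-iy_0|$.

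Averaging over $D(iy_0,r)$, with $r\le1/4$, gives $h(iy_0)\le m_0/r+Cr$. Take $r=\sqrt{m_0}/4$, or let $r\to0$ if $m_0=0$.

For the reverse inequality, let $0\le a\le1/4$ and put
$$w(z)=-1-\frac4{(z+i)^2}=-\frac{(z-i)(z+3i)}{(z+i)^2},\qquad h_a=\Big|\operatorname{Im}\sqrt{w^2-a^2}\Big| .$$
Since $|\operatorname{Im}\sqrt\zeta|$ is subharmonic in $\mathbb C$, the function $h_a$ is subharmonic in $\Pi$. Also $h_a(i)=a$.

Where $|w|\le2a$, we have $h_a\le3a$. There we also have $|z-i|\le8a$, because $|w|\ge|z-i|/|z+i|$.

In the region $|w|>2a$, the branch $w\sqrt{1-a^2/w^2}$ is real for real $w$, and its derivative has modulus at most $2/\sqrt3$. Integrating along a circular arc to the real axis gives $h_a\le2|\operatorname{Im}w|$. Together these bounds give
$$\int_0^\infty h_a(x+iy)\,dy\le\frac{8|x|}{1+x^2}+48a^2 .$$

Now take finitely many $a_k\ge0$ with $\sum a_k^2=1/16$. The function $\sum_k2^{-k}h_{a_k}(2^{-k}z)$ has vertical integrals at most $35$, and its value at $2^ki$ is at least $2^{-k}a_k$. Therefore $\tau(\Lambda)\ge c\sum_k2^{-k}n_ka_k$. Maximizing over $(a_k)$ completes the proof. ∎
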